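# Streaming Average-Hard Attention Transformers Capture Logarithmic Space and Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Constant-depth transformers are commonly taken to be confined to the circuit class $\mathsf{TC}^0$. Strobl (2023) proves this, with uniform circuits, for average-hard attention at logarithmic precision. Chiang (2025) extends the bound to exact arithmetic, and to softmax attention at polynomial precision. Both assume that a head forms its sum exactly. This paper determines what happens when a head instead keeps the textbook running mean in floating point. With polynomial padding, average-hard attention transformers then recognize exactly $\mathsf L$ at logarithmic precision and exactly $\mathsf P$ at polynomial precision. For $\mathsf P$, one head that attends equally to all positions suffices, so reproducing a floating-point running mean is $\mathsf P$-hard. The online softmax recurrence of FlashAttention-2 also yields exactly $\mathsf P$.

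## 1 Introduction

An attention head computes an average, and averages are easy to compute in parallel. This observation underlies the best-known limitation of transformers. Merrill et al. (2022) placed average-hard attention transformers in $\mathsf{TC}^0$. Merrill and Sabharwal (2023) obtained uniform circuits for log-precision softmax attention, and Strobl (2023) did so for average-hard attention. Chiang (2025) showed that more precision does not help. Polynomial padding lets transformers reach all of $\mathsf{TC}^0$, but nothing beyond it (Merrill and Sabharwal, 2025; see also Svete et al., 2026).

The circuit of Strobl (2023) adds the selected values exactly and divides at the end. A head that reads its input once and stores only floats works differently. The standard way to maintain an average (Welford, 1962) is

$$\mu\leftarrow \mu+(v-\mu)/j .$$

The standard way to maintain a softmax average is to rescale an accumulator whenever a larger score arrives (Milakov and Gimelshein, 2018; Dao, 2024). Both are correct over the reals, and both round at every step. Yang et al. (2026) document these roundings in attention kernels.

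Li et al. (2024) were the first to question the assumption of exact summation. For left-to-right rounded sums, they proved an $\mathsf{AC}^0$ bound at constant precision and a $\mathsf{TC}^0$ bound for log-precision fixed-point numbers. Nowak et al. (2026) showed that the accumulation rule affects which star-free languages are recognized at constant precision. Park et al. (2026) showed that rounding breaks permutation equivariance. These results are all consistent with the view that attention is highly parallel however it is evaluated.

We show that this view is false unless $\mathsf{NC}=\mathsf P$, and we identify the resulting classes exactly (Table 1). The transformer that simulates a polynomial-time computation consists of an input encoding, one uniform head and a linear threshold. Over the reals, it would compute a linear threshold function of its input.

| Attention | Evaluation | Precision | Class | Source |
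|---|---|---|---|---|
| average-hard | sums rounded once | logarithmic | $\subseteq\mathsf{TC}^0$ | Strobl (2023) |
| average-hard | exact | unbounded | $\subseteq\mathsf{TC}^0$ | Chiang (2025) |
| softmax | sums rounded once | polynomial | $\subseteq\mathsf{TC}^0$ | Chiang (2025) |
| average-hard | running mean | logarithmic | $=\mathsf L$ | Theorem 4 |
| average-hard | running mean | polynomial | $=\mathsf P$ | Theorem 4 |
| softmax | online softmax | polynomial | $=\mathsf P$ | Theorem 4 |

*Table 1: Earlier bounds (top) and the results of this paper (bottom), for constant depth and polynomial padding.*

Several ingredients are old. Rounding a number by adding and subtracting a large constant is a classical device (cf. Dekker, 1971). Foerster (2017) and Murphy (2023) used rounding as the nonlinearity of deep linear networks. Storing many values in the residues of one integer goes back to Gödel. The closest hardness result that we know is the $\mathsf P$-completeness of the iterated mod problem (Karloff and Ruzzo, 1989), whose state is also a single number. There the reduction chooses long moduli freely. A running mean divides by $1,2,3,\dots$, once each and in that order. Overcoming this restriction is the main technical step.

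## 2 Preliminaries

### 2.1 Basic Mathematical Notation and Definitions

We write $[n]=\{1,\dots,n\}$, $\mathbf 1[\cdot]$ for an indicator, and $\lfloor x\rceil$ for the integer nearest to $x$, with ties to even. For odd $q$, $\langle x\rangle_q$ is the residue of the integer $x$ in $(-q/2,q/2)$. Logarithms are binary.

**Precision.** The set $\mathbb F_p$ consists of the numbers $m2^e$ with integers $m,e$ and $|m|<2^p$. For sequences of length $N$, exponents have $O(\log N)$ bits and cover at least $[-3p,3p]$. None of our constructions overflows.

**Arithmetic on floats.** The operations $\oplus,\ominus,\otimes,\oslash$ round the exact result to the nearest float, with ties to even. This is the IEEE default and the rounding used by Chiang (2025). We need two facts. Rounding $x$ changes it by at most $2^{-p}\max(1,|x|)$. If $u$ is a power of two in the exponent range, the floats in $[2^{p-1}u,\,2^pu]$ are exactly the multiples of $u$.

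**Primes.** We use Mertens' theorem, $\sum_{\pi\le x}1/\pi=\ln\ln x+\text{const}+o(1)$, where $\pi$ ranges over primes. We also use that there are $o(x)$ primes up to $x$, and that $[x-x^{0.525},x]$ contains a prime for all large $x$ (Baker et al., 2001).

### 2.2 Circuit computations

We follow Arora and Barak (2009), and *uniform* means logspace uniform. Thus uniform $\mathsf{TC}^0\subseteq\mathsf L\subseteq\mathsf{NC}\subseteq\mathsf P$. For simplicity, languages are binary.

**Circuits.** A language is in $\mathsf P$ if and only if it has uniform polynomial-size circuits. We may assume that each gate is the conjunction of two possibly negated earlier variables. Let $y_1,\dots,y_n$ be the inputs and $y_{n+1},\dots,y_{n+s}$ the gates, the last being the output. If $t_g\in\{0,1,2\}$ counts the false literals of gate $g$, then

$$y_{n+g}=\mathbf 1[t_g=0],\qquad t_g=c_g+\sum_{i<n+g}e_{g,i}\,y_i,\tag{1}$$

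with integers $c_g\in\{0,1,2\}$ and $e_{g,i}$ satisfying $\sum_i|e_{g,i}|\le2$.

**Arithmetic.** Iterated addition, iterated multiplication and division with remainder of binary integers are computable in logarithmic space (Hesse et al., 2002). Hence so are Chinese remaindering with short moduli and, by power series, logarithms to polynomially many bits.

### 2.3 Transformers

A transformer has a constant number of layers, heads and vector components. An input $w\in\{0,1\}^n$ is padded with blanks to length $N=N(n)$. The length $N$ is strictly increasing in $n$. Both $N$ and the precision $p$ are polynomially bounded and logspace computable.

An encoding maps each symbol and position to a vector in $\mathbb F_p^k$. In each layer, a position-wise feed-forward map combines the current vector with the outputs of the heads. Each head has a scoring function $\sigma\colon\mathbb F_p^k\times\mathbb F_p^k\to\mathbb F_p$. All these maps are computable in $O(\log N)$ work space from their arguments and $1^N$. At logarithmic precision, this is the linear-space requirement of Strobl (2023).

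The transformer accepts if a fixed linear form in the final vector at position $N$ exceeds a logspace-computable threshold.

### 2.4 Attention

**Definition 1 (Streaming average-hard head).** The *running mean* of floats $v_1,\dots,v_m$ is $\mu_m$, where $\mu_0=0$ and

$$\mu_j=\mu_{j-1}\oplus\big((v_j\ominus\mu_{j-1})\oslash j\big).\tag{2}$$

At position $i$, a *streaming average-hard head* lists, from left to right, the vectors $x_j$ that maximize $\sigma(x_i,x_j)$. It returns their componentwise running mean.

**Definition 2 (Online softmax head).** Fix a logspace-computable approximation $E$ of $\exp$ with $E(0)=1$ and error at most $2^{2-p}$ on $[-1,0]$. For scores $\sigma_1,\dots,\sigma_N$, put $m_0=\sigma_1$ and $m_j=\max(m_{j-1},\sigma_j)$. Let $\rho_j=E(m_{j-1}\ominus m_j)$ and $\omega_j=E(\sigma_j\ominus m_j)$. Starting from $o_0=d_0=0$, an *online softmax head* computes

$$o_j=(\rho_j\otimes o_{j-1})\oplus(\omega_j\otimes v_j),\qquad d_j=(\rho_j\otimes d_{j-1})\oplus\omega_j\tag{3}$$

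in each component, and returns $o_N\oslash d_N$.

Equation (3) is the recurrence of FlashAttention-2 (Dao, 2024), with one key per tile and a single number format.

## 3 Main result

We first show what a single head can compute, and then pass to languages. In Sections 3.1 and 3.2 all scores are equal, so the head applies (2) to the whole sequence.

Most steps are *ordinary*: their value is moderate, and they are almost exact. The remaining steps come in pairs called *pulses*, where a huge value is followed by one that cancels it.

**Lemma 1.** *Let $p\ge4$, $M\ge1$ and $|\mu_{j-1}|\le M$. Let $v_j$ be the rounding of a real $v$ with $|v|\le M$. Then $\mu_j$ is within $10\cdot2^{-p}M$ of $\mu_{j-1}+(v-\mu_{j-1})/j$.*

*Proof.* There are four roundings. Each is applied to a number of magnitude at most $2.5M$, and no later operation amplifies its error. ∎

In Sections 3.1 and 3.2, $J=2^r$ is sufficiently large and $p\ge r+4$. A *site* is an even $j$ with $J<j-1$ and $j+2<1.1J$. A pulse at site $j$ occupies positions $j$ and $j+1$. Scaling the state and both values by a power of two $u$ scales the result by $u$. We call $u$ the *unit* of the pulse.

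### 3.1 Logarithmic precision

Let $\Theta(x)$ be the integer nearest to $x$ if $x<0$, and the even integer nearest to $x$ if $x\ge0$. Let $\Gamma(x)=\lfloor x\rceil+\mathbf 1[x<0]$. We never evaluate either function at a discontinuity.

Note that $\Gamma(-1/4)=1$ and $\Gamma(1/4)=0$. So $\Gamma$ can reverse the order of two states, which adding a constant and rounding never does.

**Lemma 2.** *Let $j$ be a site, $|x|\le J/8$ and $X=3\cdot2^{p-2}$.*

1. *If $\mu_{j-1}=x$ and $(v_j,v_{j+1})=(j2^p,\,-j2^p)$, then $\mu_{j+1}=\Theta(x)$.*
2. *If $\mu_{j-1}=x-J/2$ and $(v_j,v_{j+1})=(j(X+J/2),\,-jX)$, then $\mu_{j+1}=\Gamma(x)$.*

*Proof.* For Statement 1, floats near $j2^p$ and $(j+1)2^p$ are at least $J$ apart. Thus $v_j\ominus x=j2^p$, and $\mu_j=x\oplus2^p=2^p+\Theta(x)$. Next, $v_{j+1}\ominus\mu_j=-(j+1)2^p$, so the second step subtracts exactly $2^p$.

For Statement 2, the floats near $v_j$ and $(j+1)X$ are the multiples of $J$. Since $j$ is even, $v_j$ is one of them. Hence $v_j-\mu_{j-1}=v_j+J/2-x$ rounds to $v_j+J\cdot\mathbf 1[x<0]$. As $0.9<J/j<1$, the quotient by $j$ rounds to $X+J/2+\mathbf 1[x<0]$. Therefore $\mu_j=X+\Gamma(x)$. Finally, $v_{j+1}\ominus\mu_j=-(j+1)X$, so the second step subtracts exactly $X$. ∎

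**Theorem 1.** *For all $K,T$ there are $N=O(K^3T)$ and disjoint intervals $I_1,\dots,I_T\subseteq[N]$ with the following property. For $p\ge3\log N$ and any maps $f_1,\dots,f_T$ from $\{0,\dots,K-1\}$ to itself, there are values $v_1,\dots,v_N$ whose running mean is within $1/4$ of $2\,f_T(\cdots f_1(0)\cdots)$. The values in $I_t$ depend on no map other than $f_t$, and the remaining values are zero. The construction takes logarithmic space.*

*Proof.* An *instruction* is a map $x\mapsto G(x+a)+b$, where $G$ is $\Theta$ or $8\Gamma(\cdot/8)$. We first express every map by instructions, representing state $i$ by the number $2i$.

*Monotone maps.* Suppose the possible states are even integers $x_1<\dots<x_h$. The instruction

$$x\mapsto\Theta(x-x_i-3/4)+x_i$$

decrements every integer $x\le x_i$ and fixes the larger even integers. Applied twice, it widens the $i$-th gap by 2. The instruction

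$$x\mapsto\Theta(x-x_{i+1}+3/4)+x_{i+1}$$

increments every integer $x<x_{i+1}$ and fixes the even integers $x\ge x_{i+1}$. Applied twice, it narrows that gap by 2, possibly merging two states. The instruction $\Theta(x)+b$ translates even integers by $b$, and is idle for $b=0$. Thus any nondecreasing map between sets of even integers of magnitude $O(K)$ takes $O(K)$ instructions.

*Transpositions.* To exchange two neighboring states, move them to $-2$ and $2$. Move the lower states to $\dots,-24,-16$ and the higher ones to $16,24,\dots$. The map $8\Gamma(\cdot/8)$ sends $-2$ to $8$ and $2$ to $0$. It sends the lower states to $\dots,-16,-8$ and fixes the higher ones.

Every map is a permutation followed by a nondecreasing map, and a permutation is a product of at most $K^2$ adjacent transpositions. Insertion sort gives such a product in logarithmic space, because the distance each element moves is a count of inversions. So each $f_t$ takes $O(K^3)$ instructions. Idle instructions make this number the same for all maps.

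*Realization.* Let $J$ be a power of two that is a sufficiently large multiple of $K^3T$, up to a factor of two. Put the $i$-th instruction at site $j=J+4i$. For $G=\Theta$, give position $j-1$ the value $(j-1)a$. For the other $G$, give it $(j-1)(a-4J)$ and use unit 8. Place the pulse from Lemma 2 at $j,j+1$, and give position $j+2$ the value $(j+2)b$. The sequence ends with the last instruction.

By Lemma 1, each ordinary step adds the intended constant with error $O(K/J)+O(2^{-p}J^2)<1/10$. At most two such steps precede a pulse, and every intended argument of $G$ is at least $1/4$ from a discontinuity. Each pulse therefore returns exactly its intended result. ∎

### 3.2 Polynomial precision

We now follow the *total* $S_j=j\mu_j$. An ordinary step adds $v_j$ to the total, up to a tiny error. We store the circuit values computed so far as $\sum_i y_iZ_i$, for suitable coefficients $Z_i$.

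The change that a pulse at $j$ makes to the total depends only on a residue of the total. A pulse with $j+1$ prime evaluates a gate from this residue. Further pulses then steer the coefficient of the new bit to its required value, one binary digit at a time.

There is a circularity. Every steering pulse imposes a divisibility condition on the older coefficients. This lengthens them and so calls for more steering pulses. We break it by steering only at sites whose conditions involve small primes.

Let $V=3\cdot2^{p-2}J$. For a site $j$, define

$$A(x)=\Big\lfloor \tfrac Jj\big\lfloor\tfrac{V-x}J\big\rceil\Big\rceil,\qquad h(x)=\lfloor x+A(x)\rceil,\qquad C(k)=\Big\lfloor \tfrac J{j+1}\big\lfloor\tfrac{V+k}J\big\rceil\Big\rceil,$$

$$\Psi_j(S)=(j+1)\big(h(x)-C(h(x))\big)\quad\text{for }x=\tfrac S{j-1},\qquad Q_j=2J(j-1)j(j+1).$$

**Lemma 3.** *If $|S_{j-1}|\le2^{p-4}$ and $(v_j,v_{j+1})=(V,-V)$, then $S_{j+1}=\Psi_j(S_{j-1})$. Moreover:*

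1. *$|\Psi_j(S)-S|\le3(j+1)$.*
2. *$\Psi_j(S+Q_j)=\Psi_j(S)+Q_j$.*
3. *$\Psi_j$ is constant between consecutive points of $\frac12\mathbb Z$. Across a point of $\frac12+\mathbb Z$ it rises by $0$ or $j+1$. Across an integer it falls by $0$ or $j+1$.*

*Proof.* Put $x=\mu_{j-1}$. In both steps of the pulse, the difference in (2) has magnitude between $2^{p-1}J$ and $2^pJ$, so it is rounded to a multiple of $J$. Both quotients, and the first sum, have magnitude between $0.6\cdot2^p$ and $0.9\cdot2^p$, so they are rounded to integers. Thus $\mu_j=h(x)$. The last sum, $h(x)-C(h(x))$, is an integer of magnitude below $2^p$ and is exact.

For Statement 1, omitting all five roundings gives $\Psi_j(S)=S$. Each rounding contributes at most $(j+1)/2$.

For Statement 2, recall that $\lfloor\cdot\rceil$ commutes with adding even integers. Increase $S$ by $Q_j$. Then $x$ increases by $2Jj(j+1)$ and $A(x)$ decreases by $2J(j+1)$. Hence $h(x)$ increases by $2J(j-1)(j+1)$ and $C(h(x))$ by $2J(j-1)$. Their difference increases by $Q_j/(j+1)$.

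For Statement 3, note that $J/j<1$. So $A$ falls in steps of size one, and only at odd multiples of $J/2$. Thus $h$ rises by one across each point of $\frac12+\mathbb Z$, falls by zero or one across each integer, and is constant in between. Likewise $C(k+1)-C(k)\in\{0,1\}$, so $k-C(k)$ has increments in $\{0,1\}$. Finally, multiplication by the odd number $j-1$ maps each of $\mathbb Z$ and $\frac12+\mathbb Z$ into itself. ∎

A *block* at site $j$, with unit $u$ and offsets $a,b$, places the values $au,\,Vu,\,-Vu,\,bu$ at positions $j-1,\dots,j+2$. If its two ordinary steps were exact, its effect would be

$$S\mapsto u\big(\Psi_j(S/u+a)+b\big).$$

The block acts *safely* on $S$ if $\Psi_j$ is constant on the open interval of radius $1/4$ around $S/u+a$. In the next two lemmas the unit is 1, and all offsets are multiples of $1/4$ of magnitude at most $J^5$.

**Lemma 4 (Steering).** *Let $D$ be an integer, and let $D'$ be a multiple of $j+1$ with $|D-D'|<j+1$. Some block at site $j$ safely maps $H+yD$ to $H+yD'$, for all $H\in Q_j\mathbb Z$ and $y\in\{0,1\}$.*

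*Proof.* Let $\Delta(a)=\Psi_j(a+D)-\Psi_j(a)$. Its values are multiples of $j+1$, and it is constant between consecutive points of $\frac12\mathbb Z$. Since $D$ is an integer, Lemma 3(3) shows that its two terms never jump in opposite directions at the same point. Hence $\Delta$ jumps by at most $j+1$.

The function $\Psi_j(S)-S$ has period $Q_j$, so the mean of $\Delta$ over $(0,Q_j)$ is $D$. Thus $\Delta$ takes a value at most $D$, a value at least $D$, and every multiple of $j+1$ between them. These include $D'$.

Choose $a\in(0,Q_j)\cap(\frac14+\frac12\mathbb Z)$ with $\Delta(a)=D'$, and put $b=-\Psi_j(a)$. The claim follows from Lemma 3(2) and 3(3). ∎

**Lemma 5 (Gate).** *Let $j$ and $j'\ge j+4$ be sites, let $q=j+1$ be prime, and let $c\in\mathbb Z$. Some blocks at $j$ and $j'$ together safely map $H$ to $H+(j'+1)\mathbf 1[t=0]$ whenever*

- *$H$ is a multiple of both $Q_j/q$ and $Q_{j'}$, and*
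- *$H\equiv c-t\pmod q$ with $t\in\{0,1,2\}$.*

*Proof.* Let $S=2J(j-1)jz$ be any multiple of $Q_j/q$. Put $h_0=h\big(\tfrac1{4(j-1)}\big)$ and $B=J\lfloor(V+h_0)/J\rceil$.

Changing the argument of $\Psi_j$ from $1/4$ to $1/4+S$ increases $x$ by $2Jjz$ and decreases $A(x)$ by $2Jz$. Thus $h(x)=h_0+S/j$. Since $S/j$ is an even multiple of $J$, we get $C(h(x))=\lfloor(B+S/j)/q\rceil$. Using $q-1=j$ and $S/j\equiv-S\pmod q$,

$$\Psi_j(\tfrac14+S)=S+(qh_0-B)+\langle B-S\rangle_q .\tag{4}$$

The number $Q_j/q$ is coprime to $q$. It therefore has a multiple $a'\in[0,Q_j)$ with $B-a'\equiv\frac{q-1}2+c\pmod q$. Take $a=a'+1/4$. With $S=H+a'$, the last term of (4) is

$$\big\langle\tfrac{q-1}2+t\big\rangle_q=\big(\tfrac{q-1}2-q\big)+t+q\,\mathbf 1[t=0].$$

Let $b$ cancel all the constants. The first block then returns $H+q$ if $t=0$, and $H+1$ or $H+2$ otherwise. It acts safely by Lemma 3(3).

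For the second block, let $A$ and $C$ refer to $j'$. By Lemma 3(2) we may assume $H=0$. For $|x|<J/2$ we have $A(x)=A(0)$. Away from ties, this gives

$$\Psi_{j'}\big((j'-1)x\big)=(j'+1)F(\lfloor x\rceil),\qquad F(k)=k+A(0)-C(k+A(0)).$$

As $2/J<1$, the function $C$ cannot increase at two consecutive steps. So $F(\kappa+1)=F(\kappa)+1$ for some $\kappa\in\{0,1\}$. Take $a=\kappa(j'-1)$ and $b=-(j'+1)F(\kappa)$. The totals 1 and 2 give $x$ within $0.1$ of $\kappa$, and the total $q$ gives $x$ within $0.1$ of $\kappa+1$. They are safely mapped to $0$, $0$ and $j'+1$. ∎

**Lemma 6 (Schedule).** *Let $r$ be a sufficiently large multiple of 100, let $s\le J^{0.01}$, and let $\ell=J^{0.92}$. In space $O(r)$ one can compute an integer $\Lambda>0$ and, for $g=1,\dots,s$ in turn, sites*

$$q_g-1<j_{g,0}<j_{g,1}<\dots<j_{g,\ell},$$

*each site at least 4 beyond the previous one, such that:*

1. *each $q_g$ is a prime that does not divide $\Lambda$;*
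2. *$\Lambda$ is a multiple of every $Q_{j_{g,k}}$ and every $Q_{q_g-1}/q_g$;*
3. *$\Lambda\prod_gq_g\le2^\ell$.*

*Proof.* Let $Y=J^{0.9}$. Call a site $j$ *good* if $4\mid j$ and $(j-1)j(j+1)$ has no prime factor above $Y$. By Mertens' theorem, the number of integers in $(J,1.1J)$ with a prime factor above $Y$ is at most

$$\sum_{Y<\pi\le1.1J}\Big(\frac{0.1J}\pi+1\Big)=0.1J\ln\tfrac{10}9+o(J)<0.011J .$$

There are at least $0.025J-3$ sites divisible by 4, and each such integer spoils at most one of them. So at least $0.01J$ sites are good.

Split the first $s(2\ell+1)$ good sites into $s$ consecutive groups of equal size. The last $\ell+1$ members of group $g$ are the $j_{g,k}$. Let $q_g$ be the largest prime below its $\ell$-th member. The first $\ell$ members span an interval of length at least $4(\ell-1)$. By the theorem of Baker et al., $q_g$ therefore exceeds the first member by more than 4. This gives the required spacing.

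Define

$$\Lambda=2J\,(Y!)^{3(r+1)}\prod_g(q_g-1)(q_g-2).$$

Statement 2 holds because $(j-1)j(j+1)<2^{3(r+1)}$ for every site. For Statement 1, we have $q_g>J$, and the numbers $q_{g'}-1$ and $q_{g'}-2$ are below $2q_g$ and different from $q_g$. Statement 3 holds because $\log(\Lambda\prod_g q_g)=O(r^2Y+rs)=o(\ell)$. The sites are found by trial division and counting. ∎

**Theorem 2.** *For every circuit with $n$ inputs and $s$ gates there is $N_0=\mathrm{poly}(n+s)$ with the following property. Given the circuit, $N\ge N_0$ and $p\ge N_0+2\log N$ in unary, one can compute in logarithmic space vectors $z_1,\dots,z_N\in\mathbb F_p^2$ and a threshold $\theta$ such that, for all $w\in\{0,1\}^n$, the running mean $(\mu,\mu')$ of*

$$w_1z_1,\ \dots,\ w_nz_n,\ z_{n+1},\ \dots,\ z_N$$

*satisfies $\mu-\mu'>\theta$ if and only if the circuit accepts $w$.*

*Proof.* Apply Lemma 6 with the least admissible $J$ such that $J^{0.01}\ge n+s$. Put $N_0=2J$ and $u_g=2^{-(g-1)\ell}$ for $1\le g\le s+1$.

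*Coefficients.* For an input $i\le n$, choose $Z_i\in\Lambda\mathbb Z\cap[0,2^\ell)$. For a gate $g$, choose

$$Z_{n+g}\in\Lambda u_{g+1}\mathbb Z\quad\text{with}\quad 0.6\le\frac{Z_{n+g}}{(j_{g,0}+1)u_g}\le0.9 .$$

In both cases require

$$Z_i/u_g\equiv-e_{g,i}\pmod{q_g}\qquad\text{for every gate }g\text{ with }i<n+g.\tag{5}$$

Such coefficients exist by the Chinese remainder theorem. Indeed, 2 is invertible modulo each $q_g$. The conditions on the integer $Z_i$, respectively $Z_{n+g}/u_{g+1}$, thus hold on a residue class modulo $\Lambda\prod_gq_g\le2^\ell$. This integer may be chosen from an interval of length at least $2^\ell$.

In the first component, position $i\le n$ has value $w_iZ_i$. All other positions outside blocks have value zero. Assume for now that ordinary steps are exact. We show by induction that the total before the blocks of gate $g$ is

$$H=\sum_{i<n+g}y_iZ_i .$$

*Evaluating the gate.* The number $H/u_g$ is a multiple of $\Lambda$. By (1) and (5), it is congruent to $c_g-t_g$ modulo $q_g$. Put

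$$\gamma_k=(j_{g,k}+1)\,2^{-k}u_g\qquad(0\le k\le\ell).$$

Lemma 5, applied at sites $q_g-1$ and $j_{g,0}$ with unit $u_g$, changes the total to $H+y_{n+g}\gamma_0$.

*Steering its coefficient.* The sites increase and lie within a factor $1.1$ of each other. Therefore

$$\gamma_{k-1}<2\gamma_k,\qquad \gamma_{k+i}\le1.1\cdot2^{-i}\gamma_k .$$

Set $D_\ell=Z_{n+g}$, which is a multiple of $\gamma_\ell$. Going backwards, let $D_{k-1}$ be a multiple of $\gamma_{k-1}$ nearest to $D_k$. Then

$$|D_{k-1}-D_k|\le\gamma_{k-1}/2<\gamma_k .$$

Also $|D_1-Z_{n+g}|\le\frac12\sum_{k\ge1}\gamma_k<0.55\gamma_0$, so $0<D_1<1.45\gamma_0$. As a positive multiple of $\gamma_1$, the number $D_1$ exceeds $\gamma_0/2$. It follows that $D_0=\gamma_0$.

For $k=1,\dots,\ell$, apply Lemma 4 at site $j_{g,k}$ with unit $u=2^{-k}u_g$. Its hypotheses hold: $D_{k-1}/u$ is an integer, $D_k/u$ is a multiple of $j_{g,k}+1$ at distance less than $j_{g,k}+1$ from it, and $H/u$ is a multiple of $\Lambda$. The block changes $H+y_{n+g}D_{k-1}$ to $H+y_{n+g}D_k$. After the last block the total is $H+y_{n+g}Z_{n+g}$, which completes the induction.

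*Errors.* Let $M=2^{2\ell}$ and $u_*=u_{s+1}=2^{-s\ell}$. All ordinary values, and all intended totals outside pulses, have magnitude at most $M-1$. By Lemma 1, an ordinary step adds at most $10N2^{-p}M$ to the error in the total. Since $p\ge(s+2)\ell+2\log N+7$,

$$10N^22^{-p}M<u_*/8,\qquad M\le2^{p-4}u_* .$$

The second inequality makes Lemma 3 applicable to every pulse. The first, together with safety, shows that every pulse returns exactly its intended total. So the final total is within $u_*/8$ of $\sum_{i\le n+s}y_iZ_i$.

*Output.* The second component is the same, except that the blocks of gate $s$ are replaced by zeros. Then $N(\mu-\mu')$ is within $u_*/4$ of $y_{n+s}Z_{n+s}$, and $Z_{n+s}\ge u_*$. Take $\theta=u_*/(2N)$.

*Uniformity.* The $Z_i$ are computed by Chinese remaindering. We have $|D_k-Z_{n+g}|\le1.1\gamma_k$, so $D_k/\gamma_k$ differs from $\lfloor Z_{n+g}/\gamma_k\rfloor$ by at most 3. The backward recursion stores only $k$ and this difference. Each offset is found by trying polynomially many candidates, with a constant number of arithmetic operations per trial. All of this takes logarithmic space. ∎

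### 3.3 Online softmax

With softmax, the scores let us choose multipliers. The construction then needs only linear length and linear precision.

**Theorem 3.** *The conclusion of Theorem 2 holds for an online softmax head whose scores depend only on the key position, whenever $N\ge n+6s$ and $p\ge10(n+s)+3\log N+6$.*

*Proof.* Suppose we want multipliers $\lambda_j\in\{1\}\cup[0.4,0.6]$, with $\lambda_1=1$. Choose $\sigma_j$ within $2N2^{-p}$ of $\sum_{i\le j}\ln(1/\lambda_i)$, with $\sigma_j=\sigma_{j-1}$ whenever $\lambda_j=1$. The scores are nondecreasing, so $\omega_j=1$. Also $|\rho_j-\lambda_j|\le9N2^{-p}$, and $\rho_j=1$ whenever $\lambda_j=1$.

On numbers of magnitude at most 1, a step of (3) thus computes $o\mapsto\lambda_jo+v_j$ with error at most $12N2^{-p}$. Moreover, let $G$ be a power of two and $|o|\le2^{p-3}G$. Then two steps with multiplier 1 and values $\pm3\cdot2^{p-2}G$ round $o$ to the nearest multiple of $G$.

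Give position $i\le n$ the value $w_i256^{-i}$. Before gate $g$, put $k=n+g$ and $u=256^{-k}$. Up to a known power of two, the accumulator will hold

$$z=\sum_{i<k}y_i256^{-i}.$$

Let $\beta=\frac u2\sum_ie_{g,i}256^i$, so that $|\beta|\le1/256$. Expanding the product gives

$$\beta z=\tfrac u2\,(256I+t_g-c_g+\varepsilon),\qquad I\in\mathbb Z,\quad|\varepsilon|\le2/255 .$$

Hence $(1+\beta)z$ is a multiple of $8u$ plus $\delta=\frac u2(t_g-c_g+\varepsilon)$, where $|\delta|<1.01u$. Six positions now perform the gate:

1. Multiply by $1+\beta$.
2. Round to a multiple of $8u$. This removes $\delta$.
3. Multiply by $1/(1+\beta)$ and add $(\frac34-\frac{c_g}2)u$. The result is within $0.01u$ of $z+(\frac34-\frac{t_g}2)u$.
4. Round to a multiple of $u$. The result is $z+\mathbf 1[t_g=0]\,u=z+y_ku$.

To make the two multipliers admissible, halve each of them and scale all later constants accordingly. The smallest grid is then $u_*=4^{-s}256^{-(n+s)}\ge2^{-10(n+s)}$. The accumulated error is at most $12N^22^{-p}<u_*/(5N)$. So every rounding has its intended result.

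In the second component, set the six values of the last gate to zero. The two accumulators then differ by $y_{n+s}u_*$, up to twice the error above. We have $1\le d_N\le N$. Consequently the two outputs differ by $y_{n+s}u_*/d_N$, with error at most $26N^22^{-p}<u_*/(2N)$. Take $\theta=u_*/(2N)$. The values and scores are logspace computable by Section 2.2. ∎

### 3.4 Languages

**Theorem 4.**

1. *Streaming average-hard attention transformers with precision $O(\log N)$ recognize exactly the languages in $\mathsf L$. Two layers with one head each suffice.*
2. *Streaming average-hard attention transformers with polynomial precision recognize exactly the languages in $\mathsf P$. The same holds for online softmax transformers. In both cases one layer with one head suffices, at precision $\lceil N^\epsilon\rceil$ for any fixed rational $\epsilon>0$.*

*Proof.* For the upper bounds, evaluate a head by scanning the positions, recomputing vectors of the previous layer when needed. An average-hard head takes one scan to find the maximum score and one to compute the mean. Each level of the recursion stores $O(p+\log N)$ bits, and there are constantly many levels. The evaluation therefore takes polynomial time and space $O(p+\log N)$.

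For the lower bound in Statement 1, take a logspace machine and number its polynomially many configurations, giving the initial one the number 0. Let $i_1,i_2,\dots$ cycle through $[n]$. Let $f_t$ advance a configuration by one step if its input head is at $i_t$ or on an endmarker, and fix it otherwise. Then $f_t$ depends on the input only through $w_{i_t}$, and the machine halts after polynomially many maps. Append one map that sends accepting configurations to 1 and all others to 0.

In the first layer, each position in the interval $I_t$ of Theorem 1 attends only to position $i_t$. The running mean of a single value is exact, so the position learns $w_{i_t}$. Its feed-forward map outputs the value prescribed by Theorem 1. The second layer attends to all positions, and the transformer accepts if the result exceeds 1.

For Statement 2, apply Theorem 2 or 3 to a uniform circuit family, and put the resulting vectors into the encoding. For softmax, an extra component holds the score. Choose the polynomial length $N(n)$ so large that $\lceil N^\epsilon\rceil$ meets the precision requirement. ∎

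A padded transformer is also an unpadded transformer over an alphabet containing the blank. So, with or without padding, the uniform $\mathsf{TC}^0$ bound of Strobl (2023) extends to running means if and only if uniform $\mathsf{TC}^0=\mathsf L$. At polynomial precision, an $\mathsf{NC}$ bound holds for either recurrence if and only if $\mathsf{NC}=\mathsf P$.

The resources in Theorem 4 cannot be reduced much. At logarithmic precision, a one-layer transformer yields a one-pass algorithm with $O(\log N)$ bits of memory, so it cannot recognize $\{ww\}$. By the space bound in the proof, precision $N^{o(1)}$ cannot capture $\mathsf P$ unless every language in $\mathsf P$ is decidable in space $n^{o(1)}$.

## 4 Conclusions and Future Directions

Formulas for attention that agree over the reals can define very different classes in floating point. When sums are rounded once, transformers stay in $\mathsf{TC}^0$ at every polynomial precision. With a running mean, they capture $\mathsf L$ at logarithmic precision and $\mathsf P$ at polynomial precision. A standard definition of the transformer, as called for by Strobl (2023), must therefore specify how attention is evaluated.

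These are worst-case results. The constructions rely on severe cancellation and on long, carefully chosen encodings. They give no reason to think that trained models compute in this way.

Several questions remain. We do not know the exact class at intermediate precisions, or that of online softmax at logarithmic precision. The polynomial in Theorem 2 is large, and it is open whether running means admit the linear bounds of Theorem 3. It would also be interesting to know whether the recurrence $o\leftarrow(\lambda\otimes o)\oplus v$ is $\mathsf P$-hard for one fixed constant, such as $\lambda=3/4$.
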